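# On the price of recursion in estimating the location and the size of the mode of a bounded quasi-concave density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on a cube of $\mathbb R^d$, with a known upper bound and convex level sets. No smoothness is assumed. We construct a bandwidth-free recursive algorithm that stores $O(\log n)$ bits. It certifies that the size of the mode is at least $\lambda$, and locates the mode to within a constant multiple of $\{f\ge\lambda\}$, once $n$ exceeds
$$\sup_{\ell\le\lambda}\ \frac{\operatorname{vol}\{f\ge\ell\}}{\left(\int (f-\ell)_+\right)^2}$$
by logarithmic factors. For every $f$, this sample size is optimal up to logarithmic factors among one-pass procedures with polylogarithmic memory, in the worst case over the quasi-concave rearrangements of $f$. For the size, optimality concerns lower confidence bounds and allows a relative error $n^{-1/2}$. With unlimited memory the answer is $1/\int(f-\lambda)_+^2$. Up to logarithmic factors, recursion therefore at most squares the sample size, and sometimes does square it. In dimension one, we also determine the trade-off for intermediate amounts of memory.

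2020 *Mathematics Subject Classification:* 62G05, 62G15, 62L20, 52A20.

*Key words:* location and size of the mode, recursive estimation, limited memory, excess mass, Macbeath regions.

## 1. Introduction

Recursive estimation of the mode goes back to Tsybakov [21], who applied the Robbins–Monro scheme to the gradient of the density. Djeddour, Mokkadem and Pelletier [8] completed his estimator of the location $\theta$ with an estimator of the size $\mu=f(\theta)$. Given independent observations $X_1,X_2,\dots$ with density $f$, a kernel $\kappa$, stepsizes $\gamma_n$ and bandwidths $h_n,\tilde h_n$, the pair is updated by
$$\theta_n=\theta_{n-1}+\frac{\gamma_n}{h_n^{d+1}}\nabla\kappa\Big(\frac{\theta_{n-1}-X_n}{h_n}\Big),\qquad \mu_n=(1-\gamma_n)\mu_{n-1}+\frac{\gamma_n}{\tilde h_n^{d}}\,\kappa\Big(\frac{\theta_{n-1}-X_n}{\tilde h_n}\Big).\tag{1}$$
They found the limit law of this pair and of its averaged version when $f$ is three times continuously differentiable, decreases along the rays from $\theta$, and has a nonsingular Hessian at $\theta$. The attraction of such a scheme is that it forgets each observation after using it. Our purpose is to measure what this forgetting costs when $f$ is unimodal, but has no smoothness and no prescribed shape at its top.

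We take $f$ bounded, supported in a cube, and with convex level sets $K_t=\{f\ge t\}$ of volume $v(t)$. Say that a procedure *reaches the level* $\lambda$ if it certifies that $\mu\ge\lambda$ and locates $\theta$ to within a constant multiple of $K_\lambda$. Cutting the graph of $f$ at height $\lambda$ turns every point of $K_\lambda$ into a mode, and detecting the cut takes about
$$N_*(\lambda)=\frac1{\int(f-\lambda)_+^2}\tag{2}$$
observations. This is a two-point bound in the sense of Donoho and Liu [10]. Cai, Chen and Zhu [7] attain its analogue for every convex regression function of one variable. For densities, Arias-Castro, Qiao and Zheng [2] adapt to isotropic power-law peaks, and confidence sets for the mode are studied in [11] and [16]. These procedures keep the whole sample. For estimation with limited memory, we refer to [5] and [17].

We show that, for recursive procedures, (2) must be replaced by
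$$N_1(\lambda)=\sup_{0\le\ell\le\lambda}\frac{v(\ell)}{\left(\int(f-\ell)_+\right)^2}.\tag{3}$$
Two things change. The $L^2$ norm of the top of $f$ gives way to its $L^1$ norm, which is the excess mass of Hartigan [13] and of Müller and Sawitzki [15]. Moreover, every lower level has to be crossed, and the hardest one sets the cost.

One algorithm with $O(\log n)$ bits attains (3), up to logarithmic factors, for all $f$ and $\lambda$ at once. Conversely, for each $f$, no procedure with polylogarithmic memory does substantially better at all the quasi-concave densities that share the function $v$ of $f$. This is the continuous counterpart of optimality up to a relabelling [22].

The main work lies in the algorithm. The recursion (1) follows one shrinking window, as do the non-recursive methods of [18], [19] and [2]. Here, however, the peak may stand close to the edge of a plateau. A histogram cell that contains the peak then also contains part of the slope, and the peak does not show. We therefore explore a tree of windows. At each node, one child surrounds the visibly high cells, and the others cover the edge of the plateau. By convexity, the children can be chosen so that one of them contains the whole peak, while their total volume is at most half that of the parent. A window needs a number of observations proportional to its volume, so the entire tree costs at most twice as much as its root.

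The covering of the edge uses Macbeath regions, following Ewald, Larman and Rogers [12] and Bárány and Larman [4]. Hierarchies of such regions appear in [3]. The lower bound is a reduction from the needle problem for data streams [1], [14], and rests on a theorem of Braverman et al. [6].

The main results are stated in Section 2. Section 3 contains the geometric lemmas and the definition of the algorithm. The lemmas are proved in Section 4, and the main results in Section 5.

## 2. Assumptions and main results

Set $I=[-1/2,1/2]^d$, and write $|D|$ for the volume of $D$. A convex body is a compact convex set with nonempty interior. Fix a known $M\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $M$.

**Definition 1.** A procedure *uses $s$ bits* if its output is a function of $Z_n$, where $Z_0$ is fixed and $Z_i=\Phi_i(Z_{i-1},X_i,U_i)\in\{0,1\}^s$ for $i\le n$. The measurable maps $\Phi_i$ are arbitrary, and the $U_i$ are independent auxiliary random variables.

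We count bits because one real number can encode a whole sample. Let $\mathcal U$ be the class of the densities that satisfy the following assumptions.

**(H1)** $f$ vanishes outside $I$, and $\mu=\sup f\le M$.

**(H2)** For each $t\in(0,\mu)$, the set $K_t=\{f\ge t\}$ is a convex body.

Put $K_0=I$ and $v(t)=|K_t|$. The function $v$ is nonincreasing and left-continuous. The *modes* are the points of the nonempty set $K_\mu$. A *rearrangement* of $f$ is a density of $\mathcal U$ that has the same function $v$.

The largest integral of $(f-\ell)_+$ over a set of volume $w$ is
$$e(\ell,w)=\int_\ell^\mu\min\{v(t),w\}\,dt .$$
For an integer $k\ge1$ and for $\ell,\lambda\in[0,\mu)$, define
$$\Gamma_k(\ell)=\min_{v(\ell)/k\le w\le v(\ell)}\frac{w}{e(\ell,w)^2},\qquad N_k(\lambda)=\sup_{0\le\ell\le\lambda}\Gamma_k(\ell).\tag{4}$$
For $k=1$ this is (3). Finally, set $\nu=1$ if $d=1$, and $\nu=d(d+1)$ otherwise.

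The algorithm of Section 3.3 depends only on $d$, $M$, $k$ and a risk $\alpha\in(0,1)$. At each time $n$ it provides a level $\mu_n$ and a parallelepiped $\mathcal C_n$ with centre $\theta_n$. The case $k=1$ is the one with logarithmic memory.

**Theorem 1.** *Up to any time $n\ge2$, the algorithm uses at most $Ck^\nu\log n$ bits. For every $f\in\mathcal U$, with probability at least $1-\alpha$, the following statements hold simultaneously for all $n\ge2$.*

1. *We have $\mu_n\le\mu$, $K_{\mu_n}\subset\mathcal C_n$ and $|\mathcal C_n|\le C\,v(\mu_n)$. In particular, $\mathcal C_n$ contains every mode.*
2. *For every $\lambda\in(0,\mu)$ such that*
$$n\ge C\,N_k(\lambda)\,(\log n)^3\log(kn/\alpha),\tag{5}$$
*we have $\mu_n\ge\lambda$, and $\theta_n-\theta\in C(K_\lambda-K_\lambda)$ for every mode $\theta$.*

The next theorem gives the converse. Its procedures may depend on $f$.

**Theorem 2.** *Let $f\in\mathcal U$, $\ell\in(0,\mu)$ and $n\ge2$, and let $s\ge\log_2n$ be an integer such that*
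$$n\log(2s)\le c\,\Gamma_s(\ell).\tag{6}$$

1. *For every estimator $\hat\theta$ that uses $s$ bits, there are a rearrangement $g$ of $f$ and a mode $\theta$ of $g$ such that*
$$\mathbb P_g\big(\hat\theta-\theta\notin c(K_\ell-K_\ell)\big)\ge1/2 .$$
2. *Let $\hat\mu$ use $s$ bits and satisfy $\mathbb P_h(\hat\mu\le\sup h)\ge3/4$ for all $h\in\mathcal U$. Then there is a rearrangement $g$ of $f$ such that*
$$\mathbb P_g\big(\hat\mu\le\ell(1+n^{-1/2})\big)\ge1/2 .$$

*In both cases, $\{g\ge\ell\}=K_\ell$ and $g=f$ outside $K_\ell$. If $f$ has a unique mode, so has $g$. The same conclusions hold with no limit on memory if (6) is replaced by $n\le c\,N_*(\ell)$.*

If $n\log(2s)<c\,N_s(\lambda)$, then (6) holds for some $\ell\le\lambda$. The level sets $\{g\ge\lambda\}$ are then contained in $K_\ell$, so that the level $\lambda$ cannot be substantially surpassed. The following proposition compares the sample sizes in the two theorems.

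**Proposition 1.** *Let $f\in\mathcal U$ and $\lambda\in(0,\mu)$, and omit $\lambda$ from the notation.*

1. *For all integers $k,r\ge1$, we have $N_k/r\le N_{kr}\le N_k$.*
2. *We have $N_*\le N_k\le M^2N_*^2$. If $k\ge CN_*\log(2+N_*)$, then $N_k\le CN_*\log(2+N_*)$.*
3. *If $f$ is log-concave, then $N_1\le CN_*$.*

Up to logarithmic factors, and in the sense of Theorems 1 and 2, the number of observations needed to reach $\lambda$ is therefore:

- $N_1(\lambda)$ with polylogarithmic memory, in every dimension;
- $N_*(\lambda)$ with unlimited memory, in every dimension;
- $N_s(\lambda)$ with $s\ge C\log n$ bits, when $d=1$.

For $d\ge2$ and intermediate memory, our two bounds differ by a power of the memory. We do not settle that range.

**Remark 1.** The square in Proposition 1 is attained. Let $M=2$, let $D\subset I$ be a convex body of volume $\varepsilon\le1/4$, and take $f=(1-\varepsilon)\mathbf 1_I+\mathbf 1_D$ and $\lambda=3/2$. Then
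$$N_*\asymp\varepsilon^{-1},\qquad N_k\asymp\max\{\varepsilon^{-1},\,k^{-1}\varepsilon^{-2}\}.$$

**Remark 2.** Suppose that $\mu-f(\theta+x)\asymp\sum_i|u_i\cdot x|^{b_i}$ near $x=0$, for an unknown basis $(u_i)$ and unknown exponents $b_i>0$. With $a=\sum_i 1/b_i$, both $N_1(\mu-\delta)$ and $N_*(\mu-\delta)$ are of order $\delta^{-2-a}$. Up to logarithmic factors, recursion is then free: $\mu$ is estimated at the rate $n^{-1/(2+a)}$, and $u_i\cdot\theta$ at the rate $n^{-1/(b_i(2+a))}$.

For a nonsingular Hessian, these rates are $n^{-2/(d+4)}$ and $n^{-1/(d+4)}$. The first is the rate of [8]. The faster rate $n^{-2/(d+6)}$ obtained there for the location uses a third derivative, which the rearrangements of $f$ need not have.

**Remark 3.** One-sided inference on $\mu$ is natural, since an undetectable spike can be added at the mode (compare [9]). The worst case over rearrangements is needed because a constant estimator is perfect at a single $f$.

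**Remark 4.** For $d\ge2$, convexity of the level sets is stronger than the monotonicity along rays assumed in [8]. Monotonicity along rays alone gives no guarantee in terms of $v$, whatever the memory.

Indeed, fix $x_0$ in the interior of $I$. Let $U(x)$ depend only on the direction of $x-x_0$, and be uniform on $[0,1]$ when $x$ is uniform on $I$. Let $f^*$ be the decreasing rearrangement of $f$ on $[0,1]$, and let $\pi$ permute $J$ equal subintervals of $[0,1]$ uniformly at random. The density $f^*\circ\pi\circ U$ on $I$ is nonincreasing along the rays from $x_0$, and has the same function $v$ as $f$. As $J\to\infty$, the mean of its $n$-fold product tends to $1$ almost everywhere. By Scheffé's lemma, the law of the sample then tends to the uniform law in total variation, whatever $x_0$ and $v$.

## 3. Some preliminary results on convex level sets

A *window* is an invertible affine map $T$, which we identify with the parallelepiped $T(I)$. In Sections 3.1, 3.2 and 4, the constants depend only on $d$. We use the following standard facts (see [20]).

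**(G1)** If $D\subset I$ is convex and $0<\delta\le10d$, the points within distance $\delta$ of the boundary of $D$ form a set of volume at most $C\delta$. In particular, $D$ contains a ball of radius $c|D|$.

**(G2)** A convex body $D$ contains a window of volume at least $c|D|$, and lies in a window of volume at most $C|D|$.

**(G3)** If $D\subset D'$ are convex bodies and $|D'|\le\Lambda|D|$, then $D'-D'\subset C\Lambda(D-D)$. Consequently, any window that contains $D$ contains $D'$ after a dilation by $C\Lambda$ about its centre.

**(G4)** If $x$ is the centroid of a convex body $D$, then $x-D\subset d(D-x)$.

To check (G3), put $D$ in John's position. The convex hull of the unit ball and of a point $x\in D'$ has volume at least $c\|x\|$, so that $\|x\|\le C\Lambda$.

### 3.1. Two covering lemmas

**Lemma 1.** *For each integer $k\ge1$, there is a family $\mathcal R_k$ of at most $(2k)^\nu$ windows, each of volume at most $C$, such that every convex set $D\subset I$ lies in a member of volume at most $C\max\{|D|,1/k\}$.*

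For a convex body $H$, let $\phi_H$ be the signed distance to its boundary, negative inside $H$. This function is convex and $1$-Lipschitz.

**Lemma 2.** *Let $H\subset I$ be a convex body and let $0<\delta\le1$. There is a finite family of windows, of total volume at most $C\delta$, such that every convex body contained in $\{|\phi_H|\le3\delta\}$ lies in one of them.*

### 3.2. What a histogram reveals

Let $q$ be an even integer. The *cells* are the closed cubes of the grid $q^{-1}\mathbb Z^d$ that lie in $3I$. A *block* is a cube formed by $6^d$ cells of $I$.

Let $F=f\circ T$, where $f\in\mathcal U$ and $T$ is a window. For real $t$, set $D_t=\{F\ge t\}$, which is closed and convex. An array $(y_Q)$ is a *$\tau$-histogram* of $F$ if each $y_Q$ is within $\tau$ of the mean of $F$ on the cell $Q$. For such an array, a cell with $y_Q\ge t+\tau$ meets $D_t$, and a cell contained in $D_t$ has $y_Q\ge t-\tau$.

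We say that $((y_Q),\tau)$ *certifies* the level $t>0$ if $y_Q\ge t+\tau$ on all the cells of some block, while $y_Q<t-\tau$ on all the cells that are not contained in $2I$.

**Lemma 3.** *Let $(y_Q)$ be a $\tau$-histogram of $F$.*

1. *If $t$ is certified, then $D_t\subset5I$ and $|D_t|\ge q^{-d}$.*
2. *If $D_a\subset I$, if $D_b$ contains a block, and if $b-a\ge5\tau$, then every $t\in[b-3\tau,b-2\tau]$ is certified.*

The next lemma is the central step.

**Lemma 4.** *There exist $q$, a finite set $\mathcal A$ of windows, and a rule that assigns to every $((y_Q),\tau)$ a subset of $\mathcal A$ of total volume at most $1/2$, with the following property. Suppose that $(y_Q)$ is a $\tau$-histogram of $F$, and that $0<a<b$ satisfy*
$$D_a\subset I,\qquad |D_a|\le2|D_b|,\qquad (b-a)|D_b|\ge2^{d+4}\tau .\tag{7}$$
*Then either $D_b$ contains a block, or one of the assigned windows contains $D_a$.*

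### 3.3. The algorithm

The algorithm maintains a level $t$ and a window $S$, and reports $\mu_n=t$, $\mathcal C_n=S(I)$ and $\theta_n=S(0)$. Initially, $t=0$ and $S$ is the identity. It runs in stages $j=1,2,\dots$, and stage $j$ consists of $j$ rounds of $2^j$ observations each. Set
$$L_j=\log\big(2(3q)^d(2k)^\nu j4^j/\alpha\big),$$
and let $A$ be the constant fixed in Section 5.1.1.

A round runs one *search* from each root $S\circ T_0$, $T_0\in\mathcal R_k$. The searches run side by side on the same observations. A search whose root has volume $w_0$ sets
$$\rho=(AL_jw_02^{-j})^{1/2}$$
and explores a tree of windows depth first. At a window $T$ of volume $w$, it proceeds as follows.

1. Set $\tau=\rho/w$. If $\tau>M$, abandon $T$.
2. Read the next $n_T=\lfloor2^{j-1}w/w_0\rfloor$ observations. Let $y_Q$ be the proportion of them that fall in $T(Q)$, divided by $|T(Q)|$.
3. Find the levels of $2^{-j}\mathbb Z\cap(0,M]$ that $((y_Q),\tau)$ certifies. Only the highest level certified so far in the round is remembered, together with its window.
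4. Give $T$ the children $T\circ T'$, where $T'$ runs over the windows assigned by Lemma 4.

The volumes in a tree add up to at most $2w_0$, so each search ends within the round.

Suppose that the highest level certified in the round exceeds $t$, and that it was certified at the window $T$. At the end of the round, this level replaces $t$, and $S$ becomes a smallest member of $\mathcal R_{2^j}$ that contains $T(5I)\cap I$. Otherwise $t$ and $S$ are unchanged.

## 4. Proof of the preliminary results

### 4.1. Proof of Lemma 1

For $d=1$, take the intervals $[x,x+2^{1-i}]$, where $0\le i\le\log_2k$ and $x$ is the left end of one of the $2^i$ dyadic subintervals of $I$. There are at most $2k$ of them. For a given $D$, use the largest such $i$ with $2^{-i}\ge|D|$.

For $d\ge2$, cut $I$ into $k^d$ equal cubes. Take all the nondegenerate sets
$$x_0+\sum_{i=1}^d[-1,1](x_i-x_0),$$
where $x_0,\dots,x_d$ are vertices of these cubes. Their number is at most $(k+1)^{d(d+1)}$.

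Let $P$ be the convex hull of the cubes that meet $D$. By (G1), $|P|\le|D|+C/k$. A simplex of maximal volume in $P$ can be chosen with vertices $x_0,\dots,x_d$ among those of $P$. By Cramer's rule, the corresponding window contains $P$, and its volume is at most $2^dd!\,|P|$. ∎

### 4.2. Proof of Lemma 2

Write $\phi=\phi_H$, $H^+=\{\phi\le4\delta\}$ and $\Sigma=\{|\phi|\le3\delta\}$. For $x\in H^+$, let
$$V_x=(H^+-x)\cap(x-H^+).$$
This is the largest symmetric convex set such that $x+V_x\subset H^+$.

If $x\in\Sigma$, then $V_x$ contains the ball of radius $\delta$. Moreover, for $u\in V_x$, convexity gives $\phi(x+u)\ge2\phi(x)-\phi(x-u)\ge-10\delta$. Hence $x+V_x\subset\{|\phi|\le10\delta\}$, and the latter set has volume at most $C\delta$.

Choose a maximal family of points $x_i\in\Sigma$ for which the sets $x_i+\frac12V_{x_i}$ are disjoint. This family is finite, and $\sum_i|V_{x_i}|\le C\delta$.

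Let $D\subset\Sigma$ be a convex body with centroid $x$. By (G4), $D\subset x+dV_x$. By maximality, there are an index $i$ and points $u\in V_x$, $u'\in V_{x_i}$ such that
$$z:=x+u/2=x_i+u'/2 .$$
Since $z+\frac12V_x\subset x+V_x\subset H^+$, we have $\frac12V_x\subset V_z$. Since $x_i=\frac23z+\frac13(x_i-u')$ and $x_i-u'\in H^+$, we have $\frac23V_z\subset V_{x_i}$. It follows that $V_x\subset3V_{x_i}$ and $x\in x_i+2V_{x_i}$. Therefore
$$D\subset x_i+(3d+2)V_{x_i}.$$
It remains to enclose each of these sets in a window, using (G2). ∎

### 4.3. Proof of Lemma 3

Suppose that $t$ is certified. Each of the $2^d$ corner cells of the block meets $D_t$. By convexity, $D_t$ contains the central cube $Q_0$ of the block, whose side is $4/q$. This gives the bound on $|D_t|$.

If $D_t\not\subset5I$, then $D_t$ contains a point $z$ with $\|z\|_\infty=5/2$, and hence the cube $(z+Q_0)/2$. This cube has side $2/q$ and lies in $\{1\le\|x\|_\infty\le3/2\}$. It therefore contains a cell $Q\not\subset2I$, for which $y_Q\ge t-\tau$. This contradicts the certification.

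For Part 2, we have $y_Q\ge b-\tau\ge t+\tau$ on the block. On the cells that are not contained in $2I$, we have $y_Q<a+\tau\le t-\tau$. ∎

### 4.4. Proof of Lemma 4

Only the cells of $I$ are used. We choose first $\sigma>0$ small and then $q$ large; the constants $c,C$ in this proof depend on neither. Let $\eta=\sqrt d/q$ be the diameter of a cell, and let $\delta=C_*\eta/\sigma$, where $C_*\ge2$ is a large constant.

*The rule.* Let $h$ be the $\lceil\sigma q^d\rceil$-th largest of the $y_Q$. Let $H$ be the convex hull of the cells with $y_Q\ge h-2\tau$, and $G$ that of the cells with $y_Q>h+2\tau$. Take the windows given by Lemma 2 for $(H,\delta)$. If $0<|G|\le2\sigma$, add a window that contains $G$ and has volume at most $C|G|$. Dilate all these windows by the factor given by (G3) for $\Lambda=2^{d+2}$.

The total volume is at most $C(\delta+\sigma)$, which is at most $1/2$ for suitable $\sigma$ and $q$. There are finitely many possible pairs $(H,G)$, so the windows can be taken from a finite set $\mathcal A$.

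Now assume (7). If $|D_a|\ge\sigma/2$, then $D_b$ contains a ball of radius $c\sigma$, and hence a block when $q$ is large. We may thus assume that $|D_a|<\sigma/2$. Write $\phi=\phi_H$.

*Step 1: the peak lies within $\delta$ of $H$.* The convex set $D=D_{h-\tau}\cap I$ meets at least $\sigma q^d$ cells. By (G1),
$$|D|\ge\sigma-C\eta\ge\sigma/2>|D_a| .$$
Hence $a>h-\tau$ and $D_b\subset D$.

The set $D$ contains a ball of radius $c\sigma$. Move any point of $D$ a fraction $\eta/(c\sigma)$ of the way towards the centre of this ball. By convexity, the new point is the centre of a ball of radius $\eta$ inside $D$. It thus belongs to a cell contained in $D$, and therefore to $H$. For $C_*$ large enough, this gives
$$\phi\le\delta\quad\text{on }D_b .\tag{8}$$

*Step 2: $G$ is small.* The set $E=\{x\in I:F(x)>h+\tau\}$ is convex. Every cell that it contains has $y_Q>h$, and there are fewer than $\sigma q^d$ such cells. Thus $|E|\le\sigma+C\eta$. Each cell with $y_Q>h+2\tau$ meets $E$, so $G$ lies within distance $\eta$ of $E$. Hence $|G|\le2\sigma$ for large $q$.

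*Step 3: away from the edge of $H$, the peak is visible.* Each cell used to define $H$ meets $D_{h-3\tau}$. Hence $H$ lies within distance $\eta$ of this closed convex set. By separation, $\{\phi\le-\eta\}\subset D_{h-3\tau}$.

Consider a cell that meets $\{\phi\le-\delta\}$ and is not contained in $G$. Since $\delta\ge2\eta$, the function $F-h+3\tau$ is nonnegative on this cell. Its mean there is at most $6\tau$, because $y_Q\le h+2\tau$. On $D_b$, this function is at least $b-a$. Summing over such cells and using (7), we obtain
$$\big|(D_b\cap\{\phi\le-\delta\})\setminus G\big|\le\frac{6\tau}{b-a}\le2^{-d-1}|D_b| .\tag{9}$$

*Step 4: conclusion.* If $\phi\ge-3\delta$ on $D_b$, then (8) shows that $D_b$ lies in one of the windows of Lemma 2.

Otherwise, choose $p\in D_b$ with $\phi(p)<-3\delta$. By (8) and convexity,
$$(p+D_b)/2\subset D_b\cap\{\phi\le-\delta\}.$$
The left-hand side has volume $2^{-d}|D_b|$. Thus (9) gives $|D_b\cap G|\ge2^{-d-1}|D_b|$.

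In both cases, one of the windows contains, before dilation, a convex body included in $D_a$ and of volume at least $2^{-d-2}|D_a|$. By (G3), the dilated window contains $D_a$. ∎

## 5. Proof of the main results

### 5.1. Proof of Theorem 1

#### 5.1.1. Memory and validity

All the windows met by the algorithm have volume at most some constant $C_0\ge1$. We set $A=\max\{12Mq^d,\,2M^2C_0\}$.

At a window that is not abandoned, $\tau\le M$, and the number
$$2^{j-1}w/w_0=AL_j/(2\tau^2w)$$
lies between $1$ and $2^{j-1}$. It follows that
$$n_T\ge\frac{AL_j}{4\tau^2w},\qquad w\ge2^{-j},\qquad\tau\ge2^{-j}.\tag{10}$$
In particular, the depth of a tree is at most $j+C$.

Each search stores one subset of $\mathcal A$ and one element of $\mathcal A$ per depth, together with a bounded number of counters of size at most $2^j$. The clock, the pair $(t,S)$ and the best level of the round with its window take $O(j)$ further bits. Since $j\le1+\log_2n$, the memory bound follows.

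Each histogram is computed from observations that are independent of the choice of its window. A cell $T(Q)$ has volume $w/q^d$, and probability at most $Mw/q^d$. By Bernstein's inequality and (10), the probability that $y_Q$ has an error larger than $\tau$ is at most
$$2\exp\Big(-\frac{n_T\tau^2w}{3Mq^d}\Big)\le2e^{-L_j}.$$
Stage $j$ computes at most $(3q)^d(2k)^\nu j2^j$ values $y_Q$. Hence, with probability at least $1-\sum_j\alpha2^{-j}=1-\alpha$, every array is a $\tau$-histogram of the corresponding $f\circ T$. We work on this event from now on.

If $t$ is certified at a window $T$ of volume $w$, Lemma 3 gives $K_t\subset T(5I)\cap I$ and $v(t)\ge q^{-d}w>0$. In particular $t\le\mu$. By Lemma 1 and (10), the new window $S$ has volume at most $Cw$. Therefore, at all times,
$$K_t\subset S(I),\qquad|S(I)|\le C\,v(t).\tag{11}$$
This proves Part 1.

#### 5.1.2. What one search finds

Suppose that $0<a<b<\mu$, that the root of a search contains $K_a$, and that
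$$v(a)\le2v(b),\qquad(b-a)v(b)\ge2^{d+4}\rho .\tag{12}$$
We claim that this search certifies a level larger than $a$.

At any window that contains $K_a$, we have $w\ge v(b)$, so that $\tau\le2^{-d-4}(b-a)$. Such a window is not abandoned, and (7) holds for $F=f\circ T$. By Lemma 4, either a child contains $K_a$, or $D_b$ contains a block.

Volumes are at least halved from parent to child, so the second alternative eventually occurs. Lemma 3 then shows that all the levels of $[b-3\tau,b-2\tau]$ are certified. They are larger than $a$, and one of them belongs to $2^{-j}\mathbb Z$ by (10). The claim follows.

#### 5.1.3. Progress in one round

Write $N=N_k(\lambda)$, and suppose that
$$2^j\ge C_1j^2L_jN,\tag{13}$$
where $C_1\ge2M^2$ is a large constant. Consider a round of stage $j$ that starts from a level $t<\lambda$. Let $\ell$ be the largest level in $[t,\lambda]$ such that $v(\ell)\ge v(t)/2$. We show that the round ends above $\ell$.

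By (4), there is $w\in[v(\ell)/k,v(\ell)]$ such that $e:=e(\ell,w)$ satisfies $e^2\ge w/N$. Since $e\le Mw$, we have $e\ge1/(MN)$.

In the integral that defines $e$, the levels where $v\le2^{-j}$ contribute at most $M2^{-j}\le e/2$. The other levels form at most $j$ intervals, on each of which $v$ stays in some $(2^{-i-1},2^{-i}]$. One of these intervals contributes at least $e/(2j)$. Choose $a<b$ in its interior, at a distance equal to half its length. Then $a>\ell$, $v(a)\le2v(b)$, and
$$(b-a)\min\{v(b),w\}\ge e/(8j).$$
Multiplying by $\max\{v(b),w\}/w$ and squaring, we get
$$(b-a)^2v(b)^2\ge\frac{\max\{v(b),w\}^2}{64j^2Nw}\ge\frac{\max\{v(b),w\}}{64j^2N}.\tag{14}$$

By (11), $K_a\subset S(I)$ and $|S(I)|\le Cv(\ell)\le Ckw$. Lemma 1 therefore provides a root that contains $K_a$ and has volume
$$w_0\le C\max\{v(b),w\}.$$
For this root, (13) and (14) imply (12) when $C_1$ is large enough. So the round ends at a level larger than $\ell$. By the definition of $\ell$, either this level exceeds $\lambda$, or $v(t)$ has been more than halved.

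#### 5.1.4. Conclusion

If the level were still below $\lambda$ after the $j$ rounds of a stage that satisfies (13), we would have $v(\lambda)<2^{-j}$. Since $e(\lambda,w)\le Mw$, this would give
$$N\ge\frac1{M^2v(\lambda)}>\frac{2^j}{M^2}\ge2N,$$
which is impossible.

The last stage $j$ completed at time $n$ satisfies $j\le\log_2n$ and $n\le5j2^j$. Hence (5) implies (13), and $\mu_n\ge\lambda$. Finally, (11) and (G3) give, for every mode $\theta$,
$$\theta_n-\theta\in\mathcal C_n-\mathcal C_n\subset C(K_{\mu_n}-K_{\mu_n})\subset C(K_\lambda-K_\lambda).\qquad∎$$

### 5.2. Proof of Theorem 2

We use the one-pass case of [6, Theorem 1.9].

**Theorem 3** (Braverman, Garg, Li, Wang, Woodruff and Zhang). *There are absolute constants $\alpha_0\in(0,1/2)$ and $c_0>0$ with the following property. Consider a stream of $n'$ items from a set of at least $100n'$ elements. Under the null hypothesis, the items are independent and uniform. Under the alternative, an element $y$ is first drawn uniformly; each item is then independently equal to $y$ with probability $p$, and uniform otherwise. Any randomized one-pass test that uses $s'$ bits and has both error probabilities at most $\alpha_0$ satisfies $s'p^2n'\ge c_0$.*

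#### 5.2.1. The alternatives

Write $v=v(\ell)$, $m=e(\ell,v)$ and $\gamma=1/\Gamma_s(\ell)$. By (4) and (6),
$$e(\ell,w)^2\le\gamma w\quad\text{for }v/s\le w\le v,\qquad n\gamma\log(2s)\le c .\tag{15}$$
For small $c$, this gives $m\le1/(2\sqrt n)$. Since $m\ge1-\ell$, we have $\ell\ge1/2$.

Define
$$f_0=\min\{f,\ell\}/(1-m).$$
We have $1-m=\int\min\{f,\ell\}\ge\ell/\mu$. Hence $f_0\le\mu$ and $f_0\in\mathcal U$. Moreover, $\sup f_0\le\ell(1+n^{-1/2})$.

By (G2), choose a parallelepiped $B\subset K_\ell$ with $|B|\ge v/C$. A *box about $y$* is a homothetic copy of $B$ centred at $y$. For $y\in B$ and $x\in K_\ell$, let $\omega_y(x)$ be the volume of the intersection of $K_\ell$ with the smallest box about $y$ that contains $x$. The map $\omega_y$ carries Lebesgue measure on $K_\ell$ to Lebesgue measure on $[0,v]$. Set
$$\varphi(w)=\max\{t-\ell:\ \ell\le t\le\mu,\ v(t)\ge w\},\qquad\text{so that}\qquad e(\ell,w)=\int_0^w\varphi .$$

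Let $g_y=\ell+\varphi\circ\omega_y$ on $K_\ell$, and $g_y=f$ elsewhere. For $t\ge\ell$, the set $\{g_y\ge t\}$ is the intersection of $K_\ell$ with a box about $y$, and has volume $v(t)$. Thus $g_y$ is a rearrangement of $f$ with mode $y$. This mode is unique if $v(\mu)=0$.

We regard $B$ as a torus, by reducing modulo the lattice spanned by its edges.

**Lemma 5.** *Run a procedure that uses $s$ bits on two independent samples of size $n$. Let $\mathcal E$ be an event determined by the two final states, and let $z$ be a translation of the torus. If $c$ is small enough in (6), there is $y\in B$ such that*
$$\mathbb P_{g_y,\,g_{y+z}}(\mathcal E)<\mathbb P_{f_0,\,f_0}(\mathcal E)+1/5 .$$

#### 5.2.2. Proof of Lemma 5

We use the following bound. Let $u,r\ge0$ be integrable, with $\int u\ge1/2$ and $u\ge1/2$ wherever $r>0$. The likelihood ratio of the normalized versions of $u+r$ and $u$ is $1+r/u$ times a constant at most $1$. Hence
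$$\chi^2\Big(\frac{u+r}{\int(u+r)}\ \Big\|\ \frac u{\int u}\Big)\le4\int r^2 .\tag{16}$$

*Removing the wide part of the peak.* Fix $\beta\in(0,1)$ with $2d\beta^{1/d}\le\alpha_0/4$, and set $w_1=\beta|B|/s$ and $m_1=e(\ell,w_1)$. By (15) and monotonicity, $m_1^2\le\gamma v/s$, and $e(\ell,w)^2\le C\gamma w$ for $w\in[w_1,v]$. Since $w\varphi(w)\le e(\ell,w)$, it follows that
$$\int_{w_1}^v\varphi^2\le C\gamma\log(2s).\tag{17}$$

Call $y$ *good* if the boxes of volume $w_1$ about $y$ and about $y+z$ both lie in $B$. The other points make up a fraction at most $\alpha_0/4$ of $B$. For good $y$, the function $(\varphi\circ\omega_y)\mathbf 1\{\omega_y\le w_1\}$ is a translate $\psi(\cdot-y)$ of a fixed function $\psi$ of integral $m_1$. Define the densities
$$h_y=\frac{\min\{f,\ell\}+\psi(\cdot-y)}{1-m+m_1},\qquad h_0=\frac{\min\{f,\ell\}+m_1\mathbf 1_B/|B|}{1-m+m_1}.$$
By (16) and (17), each of $\chi^2(g_y\|h_y)$, $\chi^2(g_{y+z}\|h_{y+z})$ and $\chi^2(h_0\|f_0)$ is at most $C\gamma\log(2s)$. For small $c$, replacing these densities by one another therefore changes the law of the two samples by at most $1/40$ in total variation.

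*Simulation.* The densities $h_0$ and $h_y$ agree outside $B$, and give $B$ the same mass $\pi$. Conditionally on $B$, the density $h_0$ is uniform. The density $h_y$ is a mixture of the uniform density and of $\psi(\cdot-y)/m_1$, with weight $p$ on the latter. Here
$$\pi=\frac{\ell|B|+m_1}{1-m+m_1},\qquad p=\frac{m_1}{\ell|B|+m_1},\qquad\pi p^2\le\frac{4m_1^2}{|B|}\le\frac{C\gamma}s .\tag{18}$$

Consider the problem of Theorem 3 with this $p$, the items being the points of a regular grid of the torus. We generate each observation as follows. With probability $1-\pi$, draw it from the common conditional law outside $B$. Otherwise, read an item and add to it, on the torus, an independent variable with density $\psi/m_1$. For the second sample, add $z$ as well.

As the mesh of the grid tends to zero, a uniform item produces a law that tends in total variation to the uniform law on $B$. We may therefore take the grid so fine that:

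- under the null hypothesis, the law of the two samples is within $1/20$ of that under $(f_0,f_0)$;
- under the alternative with a good $y$, it is within $1/20$ of that under $(g_y,g_{y+z})$;
- the fraction of grid points that are not good is at most $\alpha_0/2$, and the grid is large enough for Theorem 3.

*The contradiction.* Suppose that the lemma fails. Repeat the two runs $r$ times on new items, and reject the null hypothesis if the frequency of $\mathcal E$ exceeds $\mathbb P_{f_0,f_0}(\mathcal E)+1/10$. By Hoeffding's inequality, an absolute constant $r$ makes the error probability at most $\alpha_0/4$, under the null hypothesis and for each good $y$.

The expected number of items read is $2rn\pi$. By Markov's inequality, a stream of $n'=\lfloor8rn\pi/\alpha_0\rfloor$ items is long enough, except with probability $\alpha_0/4$. If it is too short, answer arbitrarily. Both error probabilities are then at most $\alpha_0$.

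The test stores two states, a clock and a counter. It thus uses at most $Cs$ bits, because $s\ge\log_2n$. Theorem 3, (18) and (15) now give
$$c_0\le Cs\,p^2n\pi\le Cn\gamma\le Cc ,$$
which is false for small $c$. ∎

#### 5.2.3. Conclusion

For Part 1, let $\Delta=c(K_\ell-K_\ell)$, with $c$ so small that $|2\Delta|\le|B|/20$. Suppose that $\mathbb P_{g_y}(\hat\theta-y\in\Delta)>1/2$ for all $y\in B$. Denote by $\hat\theta$ and $\hat\theta'$ the outputs of two runs, and let $\mathcal E_z$ be the event that $\hat\theta'-\hat\theta\in z+2\Delta$ modulo the lattice.

For all $y$ and $z$, we have $\mathbb P_{g_y,g_{y+z}}(\mathcal E_z)\ge1/4$. On the other hand, averaging over the torus gives a $z$ with $\mathbb P_{f_0,f_0}(\mathcal E_z)\le1/20$. This contradicts Lemma 5.

For Part 2, let $\mathcal E$ be the event that the first run outputs $\hat\mu>\ell(1+n^{-1/2})$. Its probability under $f_0$ is at most $1/4$. By Lemma 5, its probability under some $g_y$ is less than $1/2$.

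Finally, suppose that $n\le cN_*(\ell)$ instead of (6). The Cauchy–Schwarz inequality gives $m^2\le c/n$, so that $f_0$ and the $g_y$ have the same properties as above. By (16), $\chi^2(g_y\|f_0)\le4c/n$ for every $y$. The conclusion of Lemma 5 then holds for arbitrary procedures, and the rest of the proof is unchanged. ∎

### 5.3. Proof of Proposition 1

Part 1 follows from (4), because $e(\ell,w)$ is nondecreasing in $w$.

For Part 2, the Cauchy–Schwarz inequality gives $e(\lambda,w)^2\le w/N_*$, and hence $N_k\ge N_*$. For $\ell\le\lambda$, we have $\int(f-\ell)_+\ge1/(MN_*)$, and hence $N_k\le N_1\le M^2N_*^2$.

Next, let $\widetilde N$ be the minimum of $w/e(\lambda,w)^2$ over $0<w\le v(\lambda)$. It is attained at some $w\ge1/(M^2\widetilde N)$. If $k\ge M^2\widetilde N$, this $w$ is admissible in (4) for every $\ell\le\lambda$, so that $N_k\le\widetilde N$. The decreasing rearrangement of $(f-\lambda)_+$ is at most $\min\{M,(w\widetilde N)^{-1/2}\}$ at the point $w$. Integrating its square over $(0,1)$ gives
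$$\widetilde N\le N_*\big(1+\log(M^2\widetilde N)\big).$$
Since $N_*\ge M^{-2}$, this implies $\widetilde N\le CN_*\log(2+N_*)$.

For Part 3, let $\ell\le\lambda$. If $\ell<1/2$, then $\int(f-\ell)_+\ge1/2$, so that $\Gamma_1(\ell)\le4\le4M^2N_*$. If $\ell\ge1/2$, log-concavity gives $(\theta+K_\ell)/2\subset K_{\sqrt{\ell\mu}}$ for any mode $\theta$. Hence $\int(f-\ell)_+\ge c\,v(\ell)(\mu-\ell)$, and
$$\Gamma_1(\ell)\le\frac C{v(\ell)(\mu-\ell)^2}\le\frac C{v(\lambda)(\mu-\lambda)^2}\le CN_* .\qquad∎$$
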